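\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\allowdisplaybreaks

\begin{document}
\title{\textbf{Frugal forward-backward splitting with prescribed lifting: the optimal linear rate and the limits of deviations}}
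\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A frugal splitting method evaluates each operator once per iteration, and its lifting is the number of vectors that it stores between iterations. We consider the sum of one $\mu$-strongly monotone operator and $m$ operators that are $\frac1{L_j}$-cocoercive. For every $d$, we determine exactly the best worst-case linear rate $\rho_d$, over Hilbert spaces, of stationary frugal forward-backward methods with lifting at most $d$, and we give a method that attains it. The quantity $1/(1-\rho_d)$ has order $1+\Lambda_d/\mu+(\sum_jL_j/\mu)^{1/2}$, where $\Lambda_d$ is the optimal makespan of jobs of lengths $L_1,\dots,L_m$ on $d$ machines. In the framework with deviations of Fu et al.\ for $n$ resolvents, no choice of matrices and no deterministic rule that computes the deviations from past iterations has a worst-case rate below $\rho_{n-1}$, even if the safeguard is dropped. On the same problems, explicit matrices attain this order for all safeguarded deviations, with a constant that depends only on the parameters of the safeguard and the relaxation.
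\end{abstract}

\section{Introduction}

We study how fast splitting methods can find a point $x$ of a real Hilbert space $\HH$ with
\begin{equation}\label{prob}
0\in\sum_{i=1}^nF_i(x)+\sum_{j=1}^mB_j(x).
\end{equation}
Here each $F_i$ is maximally monotone and is accessed through its resolvent, while each $B_j$ is $\frac1{L_j}$-cocoercive and is evaluated directly. The optimality conditions of convex programs with many smooth and nonsmooth terms have this form.

A method is \emph{frugal} if one iteration uses each operator once. Its \emph{lifting} is the number of vectors that it carries to the next iteration. By results of Ryu \cite{Ryu}, Malitsky and Tam \cite{MT} and Morin et al.\ \cite{MBG}, the smallest possible lifting for $n\ge2$ is $n-1$, whatever $m$ is. Arag\'on-Artacho et al.\ \cite{ring} and Bredies et al.\ \cite{BCLN} gave methods with this lifting. General families followed in \cite{graph,DTT}, and \AA kerman et al.\ \cite{ACGN} characterized all the averaged ones.

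Deviations are freely chosen perturbations of the iteration whose size is limited by a safeguard. They were developed by Banert et al.\ \cite{Ban} and Sadeghi et al.\ \cite{SBG}. Fu et al.\ \cite{Fu} added them to the family of \cite{ACGN} as follows. The notation is explained in Section 2.

\begin{alg}[{\cite[Algorithm 3.1]{Fu}}]\label{algdev}
Pick $\theta$ and $M,S,C,Q$ as in Assumption \ref{asm}, and let $K$ be the lower triangular matrix with $K+K^\top=S$. Start from $\bz^0\in\HH^{n-1}$, $\bu^0=0$ and $\bv^0=0$. For $k=0,1,\dots$, compute $\bx^k\in\HH^n$ row by row, and then $\bz^{k+1}$, from
\[
M(\bz^k+\bv^k)\in K\bx^k+\mathbf F(\bx^k)+C\mathbf B(Q\bx^k+\bu^k),\qquad
\bz^{k+1}=\bz^k-\gamma_kM^\top\bx^k .
\]
Then choose deviations $\bu^{k+1}\in\HH^m$ and $\bv^{k+1}\in\HH^{n-1}$ subject to the safeguard
\begin{equation}\label{safe}
\frac{\gamma_{k+1}}{1-\gamma_{k+1}}\|\bv^{k+1}\|^2+\frac{\gamma_{k+1}(1+\theta)}2\|\bu^{k+1}\|_L^2\le\xi_kl_k^2,
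\end{equation}
where $l_k^2=\gamma_k(1-\gamma_k)\|M^\top\bx^k-\bv^k/(1-\gamma_k)\|^2$.
\end{alg}

Fu et al.\ prove weak convergence when, for some $\epsilon\in(0,\frac12]$,
\begin{equation}\label{par}
\epsilon\le\gamma_k\le1-\epsilon,\qquad0\le\xi_k\le1-\epsilon\qquad\text{for all }k.
\end{equation}
They point out that the stepsizes of this family can exploit the individual constants $L_j$, and they report that learned deviations save iterations. This raises the question of how much the matrices and the deviations can gain, and how much is lost by insisting on minimal lifting.

Linear rates are known for particular methods. Giselsson \cite{Gis} gave tight rates for Douglas--Rachford splitting. Johnstone and Eckstein \cite{JE} treated projective splitting under strong monotonicity and cocoercivity, and Simi and Tam \cite{ST} treated the method of \cite{MT}. Linear convergence with deviations under metric subregularity is proved in \cite{SBG}. Lower bounds are known for finite sums \cite{WS,Zhou} and for fixed-point iterations \cite{PR}, but they count oracle calls and do not restrict memory. The memory needed to implement a given first-order method is studied in \cite{VGGT}. We know of no earlier work that determines the optimal linear rate of frugal forward-backward methods as a function of the lifting.

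In this work we determine it on the class $\PP$ of problems
\begin{equation}\label{probP}
0\in F(x)+\sum_{j=1}^mB_j(x),\qquad F\text{ maximally monotone and $\mu$-strongly monotone}.
\end{equation}
These are instances of \eqref{prob} in which all but one of the $F_i$ vanish. Put $\bar L=\sum_jL_j$, and let
\[
\Lambda_d=\min\Big\{\max_i\sum_{j\in I_i}L_j:\ I_1,\dots,I_p\text{ partition }\{1,\dots,m\},\ p\le d\Big\}
\]
be the optimal makespan of the $L_j$ on $d$ machines. Definition \ref{defrho} gives a number $\rho_d$ through a scalar equation. It satisfies
\begin{equation}\label{order}
\frac12\max\Big\{\frac{\Lambda_d}\mu,\sqrt{\frac{\bar L}\mu}\Big\}\le\frac1{1-\rho_d}\le1+\frac12\Big(\frac{\Lambda_d}\mu+\sqrt{\frac{\bar L}\mu}\Big).
\end{equation}
Our results are the following.
\begin{itemize}
\item[(i)] The best worst-case linear rate on $\PP$ of a stationary frugal method with lifting at most $d$ is exactly $\rho_d$ (Theorem \ref{main}). The lower bound uses an affine instance in $\ell^2$ and does not assume that the method is nonexpansive.
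\item[(ii)] Algorithm \ref{algdev} has worst-case rate at least $\rho_{n-1}$ for all matrices and all deterministic rules that compute the deviations from past iterations, with or without \eqref{safe} (Theorem \ref{black}). Under \eqref{safe}, even deviations chosen with knowledge of the solution need $\Lambda_{n-1}/(3\mu)$ iterations to halve the distance to the fixed point from the worst start (Theorem \ref{clair}).
\item[(iii)] With explicit matrices, Algorithm \ref{algdev} attains the order in \eqref{order} for $d=n-1$ and all deviations allowed by \eqref{safe} and \eqref{par}, up to a factor depending on $\epsilon$ and $\theta$ (Theorem \ref{design}). Here the other $F_i$ may be nonzero, provided they are $\frac1{L_i'}$-cocoercive with $\sum_iL_i'\le\bar L$.
\end{itemize}
Thus forward operators need no memory for convergence, but they do need it for speed. For $m$ equal constants $L_j$ and $\bar L\ge\mu$, storing $d$ vectors divides the number of iterations by a factor of order $d$, until $d$ reaches $\min\{m,\sqrt{\bar L/\mu}\}$.

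Section 2 fixes the model and defines $\rho_d$. Section 3 contains the optimal method, its analysis, the lower bounds and the results on deviations. Section 4 gives a closed form for the rate when the $L_j$ are small.

\section{Preliminaries}

Throughout, $m\ge1$ and $\mu,L_1,\dots,L_m>0$ are fixed. We write $e_i$ for the unit vectors and $\one$ for the all-ones vector. A real matrix acts on tuples of elements of $\HH$ by taking linear combinations. The operators $\mathbf F=(F_1,\dots,F_n)$ and $\mathbf B=(B_1,\dots,B_m)$ act componentwise, and $\|\bu\|_L^2=\sum_jL_j\|u_j\|^2$. The resolvent of $F$ is $J_{\tau F}=(\Id+\tau F)^{-1}$.

Every instance in $\PP$ has a unique solution $x^*$, because the sum in \eqref{probP} is maximally monotone and strongly monotone \cite{BC}. The following facts are obtained by expanding the definitions.

\begin{fact}\label{fact}
\begin{itemize}
\item[(i)] An operator $B$ is $\frac1L$-cocoercive if and only if $\Id-\frac2LB$ is nonexpansive.
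\item[(ii)] If $F$ is $\mu$-strongly monotone, $x=J_{\tau F}(y)$ and $x'=J_{\tau F}(y')$, then $\langle y-y',x-x'\rangle\ge(1+\tau\mu)\|x-x'\|^2$.
\item[(iii)] For $a,b\in\HH$ and $r\in\R$,
\[
r\|a\|^2+r(r-1)\|b\|^2=\|a+(r-1)b\|^2+(r-1)\|a-b\|^2 .
\]
\end{itemize}
\end{fact}

Our model follows \cite{Ryu,MT,MBG,ACGN}.

\begin{dfn}[Frugal method]\label{deffrugal}
A \emph{stationary frugal method with lifting $d$} is an iteration $\bz^{k+1}=T(\bz^k)$ on $\HH^d$, together with an estimate $\hat x(\bz)\in\HH$, such that:
\begin{itemize}
\item[(a)] $T(\bz)$ and $\hat x(\bz)$ are computed by evaluating one resolvent $J_{\tau F}$ and each $B_j$ once, in a fixed order. Every argument, every component of $T(\bz)$, and $\hat x(\bz)$ is a linear combination of the components of $\bz$ and the results of earlier evaluations. The coefficients and $\tau>0$ may depend on $\mu,L_1,\dots,L_m$, but not on the instance.
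\item[(b)] For every instance in $\PP$, the map $T$ has a fixed point, and $\hat x(\bz)=x^*$ at every fixed point $\bz$.
\end{itemize}
Its \emph{worst-case rate} is the supremum of $\limsup_k\|\hat x(\bz^k)-x^*\|^{1/k}$ over all $\HH$, all instances in $\PP$ and all $\bz^0$.
\end{dfn}

A frugal method for \eqref{prob} that encodes solutions in this way restricts to such a method, with the same lifting, since the resolvent of the zero operator is the identity.

\begin{dfn}[The rate $\rho_d$]\label{defrho}
An \emph{ordered partition} is a list $(I_1,\dots,I_p)$ of nonempty sets that partition $\{1,\dots,m\}$. Its \emph{loads} are $\lambda_i=\sum_{j\in I_i}L_j$. For $\rho\in(0,1]$ put
\begin{equation}\label{Phi}
\Phi_\lambda(\rho)=\max\Big\{\sum_{i=1}^p\lambda_i\sqrt{t_i(\rho+\rho^{-1}-t_{i-1})}:\ \rho=t_0\le t_1\le\dots\le t_p=\rho^{-1}\Big\}.
\end{equation}
Let $\rho(\lambda)$ be the solution of $\Phi_\lambda(\rho)=\bar L+2\mu$. Then $\rho_d$ is the minimum of $\rho(\lambda)$ over all ordered partitions with $p\le d$.
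\end{dfn}

We abbreviate $\bar t_i=\rho+\rho^{-1}-t_{i-1}$. The feasible points of \eqref{Phi} are parametrized by probability vectors $\omega\in\R^p$ through
\begin{equation}\label{omega}
t_i=\rho^{-1}\sum_{h\le i}\omega_h+\rho\sum_{h>i}\omega_h,\qquad
\bar t_i=\rho\sum_{h<i}\omega_h+\rho^{-1}\sum_{h\ge i}\omega_h .
\end{equation}

\begin{lem}\label{lemrho}
The number $\rho(\lambda)$ exists, is unique and lies in $(0,1)$. Moreover, \eqref{order} holds.
\end{lem}
\begin{proof}
Multiplying out \eqref{omega} gives
\[
t_i\bar t_i=1+\omega_i(\rho^{-2}-1)+\Big(\sum_{h<i}\omega_h\Big)\Big(\sum_{h>i}\omega_h\Big)(\rho^{-1}-\rho)^2 .
\]
So for each $\omega$ the objective in \eqref{Phi} is strictly decreasing in $\rho$. By compactness, $\Phi_\lambda$ is continuous and strictly decreasing, and $\Phi_\lambda(1)=\bar L$.

Let $\lambda_{\max}=\max_i\lambda_i$. We bound $\Phi_\lambda$ from below with the choices $\omega=e_i$ and $\omega=(e_1+e_p)/2$. For the second one, $t_i,\bar t_i\ge(\rho+\rho^{-1})/2$ for all $i\ge1$. We bound it from above with $2\sqrt{t_i\bar t_i}\le t_i+\bar t_i=\rho+\rho^{-1}+\omega_i(\rho^{-1}-\rho)$. The result is
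\[
\max\Big\{\lambda_{\max}\frac{1-\rho}\rho,\ \bar L\frac{(1-\rho)^2}{2\rho}\Big\}\le\Phi_\lambda(\rho)-\bar L\le\lambda_{\max}\frac{1-\rho}\rho+\bar L\frac{(1-\rho)^2}{2\rho}.
\]
In particular $\Phi_\lambda(\rho)\to\infty$ as $\rho\to0$, which proves the first claim. For $\rho=\rho(\lambda)$ and $\nu=\rho/(1-\rho)$ we obtain
\[
\nu\ge\frac{\lambda_{\max}}{2\mu},\qquad(\nu+1)^2\ge\frac{\bar L}{4\mu},\qquad\nu^2\le\frac{\lambda_{\max}}{2\mu}\nu+\frac{\bar L}{4\mu}.
\]
The last inequality implies $\nu\le\frac12(\lambda_{\max}/\mu+\sqrt{\bar L/\mu})$. Since $\nu+1=1/(1-\rho)$, minimizing over the partitions gives \eqref{order}.
\end{proof}

For a given ordered partition, let $\rho=\rho(\lambda)$ and fix a maximizer $\omega$ in \eqref{Phi}. The optimal method and the hard instance are both built from this maximizer. Define $r=\rho^{-2}$ and
\begin{equation}\label{sbeta}
\begin{aligned}
s_i&=\rho\sqrt{t_i/\bar t_i},\\
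\beta_i&=4\mu+2\bar L-\sum_{h<i}\lambda_h\Big(rs_h+\frac1{rs_h}\Big)-\lambda_i\Big(rs_i+\frac1{s_i}\Big)-\sum_{h>i}\lambda_h\Big(s_h+\frac1{s_h}\Big).
\end{aligned}
\end{equation}

\begin{lem}\label{lembeta}
For $i=1,\dots,p$ we have $rs_i\ge1$ and $\beta_i\ge0$.
\end{lem}
\begin{proof}
The first claim follows from $t_i\ge\rho$ and $\bar t_i\le\rho^{-1}$. Regard \eqref{omega} as linear forms in $\omega$, and let $G(\omega)=2\sum_h\lambda_h\sqrt{t_h\bar t_h}$. This function is smooth near the simplex and positively homogeneous of degree one. Optimality in the direction $e_i-\omega$ and Euler's identity give
\[
\partial_iG(\omega)\le\langle\nabla G(\omega),\omega\rangle=G(\omega)=4\mu+2\bar L .
\]
Now $\partial_iG=\sum_h\lambda_h\big(\frac\rho{s_h}\partial_it_h+\frac{s_h}\rho\partial_i\bar t_h\big)$. The pair $(\partial_it_h,\partial_i\bar t_h)$ equals $(\rho,\rho^{-1})$ for $h<i$, $(\rho^{-1},\rho^{-1})$ for $h=i$, and $(\rho^{-1},\rho)$ for $h>i$. Hence $\beta_i=4\mu+2\bar L-\partial_iG(\omega)\ge0$.
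\end{proof}

Finally, we recall the conditions on Algorithm \ref{algdev}. Up to relabelling the $B_j$, they are those of \cite[Assumption 3.2]{Fu}.

\begin{asm}\label{asm}
Let $n\ge2$, $\theta>0$, $M\in\R^{n\times(n-1)}$, $S\in\R^{n\times n}$ and $C,Q^\top\in\R^{n\times m}$.
\begin{itemize}
\item[(a)] $\ker M^\top=\R\one$.
\item[(b)] $C^\top\one=Q\one=\one$, and $\{1,\dots,m\}$ is partitioned into possibly empty sets $I_1,\dots,I_{n-1}$ such that, for $j\in I_i$, we have $Q_{jh}=0$ if $h>i$ and $C_{hj}=0$ if $h\le i$.
\item[(c)] $S$ is symmetric, $\one^\top S\one=0$, and
\[
S\succeq MM^\top+\tfrac12\big(1+\tfrac1\theta\big)(C^\top-Q)^\top\diag(L_1,\dots,L_m)(C^\top-Q).
\]
\end{itemize}
\end{asm}

\section{Main results}

We first construct a method with lifting $p$ and rate $\rho(\lambda)$ for every ordered partition into $p$ sets. We then prove the matching lower bound and apply it to Algorithm \ref{algdev}.

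\subsection{Algorithm}

With the numbers in \eqref{sbeta}, put
\[
\alpha_i=\beta_i+(r-1)\lambda_is_i,\qquad\kappa_i=\frac{(r-1)\lambda_i}{rs_i},\qquad\kappa=\sum_{i<p}\kappa_i,\qquad\sigma=(r-1)\bar L-\kappa+\beta_p .
\]
Lemma \ref{lembeta} gives $\alpha_i>0$ and $\sigma\ge(r-1)\lambda_p>0$. By \eqref{sbeta},
\[
\alpha_i=4\mu+2\bar L-\sum_{h<i}\lambda_h\Big(rs_h+\frac1{rs_h}\Big)-\sum_{h\ge i}\lambda_h\Big(s_h+\frac1{s_h}\Big),
\]
and therefore
\begin{equation}\label{ids}
\alpha_{i+1}=\beta_i+\kappa_i\quad(i<p),\qquad
r\alpha_1-\beta_p=(r-1)\Big(4\mu+2\bar L-\frac{\lambda_p}{s_p}\Big)-(r+1)\kappa .
\end{equation}
Let $N_i=\Id-\frac2{\lambda_i}\sum_{j\in I_i}B_j$. It is a convex combination of the maps $\Id-\frac2{L_j}B_j$, so it is nonexpansive.

\begin{alg}[A frugal method with lifting $p$]\label{algopt}\mbox{}\\
\textbf{Pick:} an ordered partition $(I_1,\dots,I_p)$. \textbf{Let:} $\tau=2(r-1)/\sigma$.\\
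\textbf{Input:} $\bz^0=(x^0,w_1^0,\dots,w_{p-1}^0)\in\HH^p$. For $k=0,1,\dots$:
\begin{enumerate}
\item Set $y_1=x^k$. For $i=1,\dots,p-1$ compute
\[
o_i=N_i(y_i),\qquad y_{i+1}=\frac{\beta_iy_i+\kappa_i(s_io_i-w_i^k)}{\beta_i+\kappa_i},\qquad\hat w_i=w_i^k+(r-1)s_io_i .
\]
\item Compute $o_p=N_p(y_p)$ and
\[
x^{k+1}=J_{\tau F}\Big(\frac1\sigma\Big[\sum_{i<p}\kappa_i\hat w_i+(r-1)\lambda_po_p+\beta_py_p\Big]\Big).
\]
\item Set $w_i^{k+1}=\frac1r\big(\hat w_i-(r-1)x^{k+1}\big)$ for $i=1,\dots,p-1$.
\end{enumerate}
\end{alg}

\begin{rem}
For $p=1$ we have $\rho=\bar L/(\bar L+2\mu)$ and $\beta_1=0$, and Algorithm \ref{algopt} is the forward-backward method with stepsize $2/\bar L$. For $p\ge2$ its coefficients depend on $\mu$, and we do not claim that it is an instance of Algorithm \ref{algdev}. The analysis below is a weighted sum of the operator inequalities, in the spirit of \cite{LRP,RTBG}.
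\end{rem}

\subsection{Convergence analysis}

Equip $\HH^p$ with the norm given by $\|(x,w_1,\dots,w_{p-1})\|_*^2=\alpha_1\|x\|^2+\sum_{i<p}\frac{\lambda_i}{s_i}\|w_i\|^2$.

\begin{theorem}\label{upper}
For every instance in $\PP$, the iteration map $T$ of Algorithm \ref{algopt} is a $\rho(\lambda)$-contraction for $\|\cdot\|_*$. Its fixed point has the components $x^*$ and $w_i^*=s_iN_i(x^*)-x^*$.
\end{theorem}
\begin{proof}
Start an iteration at the stated point. By induction, $y_i=x^*$ for all $i$, and $\hat w_i=rs_iN_i(x^*)-x^*$. The bracket in step 2 equals
\[
(r-1)\sum_{i=1}^p\lambda_iN_i(x^*)+(\beta_p-\kappa)x^*=\sigma\Big(x^*-\tau\sum_jB_j(x^*)\Big).
\]
Hence the resolvent returns $x^*$, and step 3 returns $w_i^*$.

Now run one iteration from two arbitrary points. In the rest of the proof, each of $\bz,w_i,y_i,o_i,\hat w_i$ denotes the difference between the two runs, and $\bz^+,x^+$ denote the differences after the iteration. Then $\|o_i\|\le\|y_i\|$. For $i<p$, Fact \ref{fact}(iii) with $a=w_i$ and $b=s_io_i$ gives
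\begin{align*}
\alpha_i\|y_i\|^2+\frac{\lambda_i}{s_i}\|w_i\|^2
&\ge\beta_i\|y_i\|^2+(r-1)\lambda_is_i\|o_i\|^2+\frac{\lambda_i}{s_i}\|w_i\|^2\\
&=\beta_i\|y_i\|^2+\kappa_i\|s_io_i-w_i\|^2+\frac{\lambda_i}{rs_i}\|\hat w_i\|^2\\
&\ge\alpha_{i+1}\|y_{i+1}\|^2+\frac{\lambda_i}{rs_i}\|\hat w_i\|^2 .
\end{align*}
The last step uses $\beta_i\ge0$, the convexity of $\|\cdot\|^2$ and \eqref{ids}. Summing over $i<p$ yields
\begin{equation}\label{sweep}
\|\bz\|_*^2\ge\alpha_p\|y_p\|^2+\sum_{i<p}\frac{\lambda_i}{rs_i}\|\hat w_i\|^2 .
\end{equation}
Let $g=\sum_{i<p}\kappa_i\hat w_i$. Expanding the squares that come from step 3 gives
\begin{equation}\label{after}
r\|\bz^+\|_*^2=\sum_{i<p}\frac{\lambda_i}{rs_i}\|\hat w_i\|^2-2\langle g,x^+\rangle+\big(r\alpha_1+(r-1)\kappa\big)\|x^+\|^2 .
\end{equation}
By Fact \ref{fact}(ii),
\[
\langle g+(r-1)\lambda_po_p+\beta_py_p,\,x^+\rangle\ge\big(\sigma+2(r-1)\mu\big)\|x^+\|^2 .
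\]
Combine this with $2\langle o_p,x^+\rangle\le s_p\|y_p\|^2+\|x^+\|^2/s_p$ and $2\langle y_p,x^+\rangle\le\|y_p\|^2+\|x^+\|^2$ to get
\[
-2\langle g,x^+\rangle\le\alpha_p\|y_p\|^2+\Big((r-1)\frac{\lambda_p}{s_p}+\beta_p-2\sigma-4(r-1)\mu\Big)\|x^+\|^2 .
\]
After this is inserted in \eqref{after}, the coefficient of $\|x^+\|^2$ is
\[
r\alpha_1-\beta_p+(r+1)\kappa-(r-1)\Big(4\mu+2\bar L-\frac{\lambda_p}{s_p}\Big),
\]
which is zero by \eqref{ids}. Together with \eqref{sweep}, this proves $r\|\bz^+\|_*^2\le\|\bz\|_*^2$.
\end{proof}

\subsection{Lower bounds}

The proof has two parts. Lifting $d$ allows at most $d$ successive stages of forward evaluations per iteration. With these stages, even an algorithm with unlimited memory cannot beat $\rho(\lambda)$.

\begin{dfn}\label{deffollow}
A deterministic algorithm \emph{follows} the ordered partition $(I_1,\dots,I_p)$ if it accesses an instance only through cycles of the following form. In stage $i=1,\dots,p$, it submits one point $y_j$ for each $j\in I_i$ and then receives the values $B_j(y_j)$. Next it submits $\tau>0$ and $y$, and receives $J_{\tau F}(y)$. It ends the cycle by submitting finitely many estimates of $x^*$. Everything it submits may be an arbitrary function of the answers received earlier.
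\end{dfn}

The first step of the next proof adapts \cite[Proposition 1]{MT} and \cite[Proposition 3.2]{ACGN}. For methods with minimal lifting that encode all instances of \eqref{prob}, the conclusion can also be read from \cite[Lemma 3.5]{ACGN}.

\begin{lem}\label{stages}
A stationary frugal method with lifting at most $d$ and a given starting point can be run as an algorithm that follows an ordered partition into at most $d$ sets. Its first $k$ iterations are completed within $k+1$ cycles.
\end{lem}
\begin{proof}
Give the label $0$ to the resolvent evaluation and the label $j$ to the evaluation of $B_j$. Let $y_0,\dots,y_m$ be their arguments. Put $g_j=B_j(y_j)$ for $j\ge1$, and define $g_0$ by $J_{\tau F}(y_0)=y_0-\tau g_0$. By Definition \ref{deffrugal}(a),
\[
y=E\bz+Dg
\]
for real matrices $E$ and $D$, where $E$ has at most $d$ columns and $D_{ji}=0$ unless $i$ is evaluated before $j$. Draw an arc $i\to j$ whenever $D_{ji}\ne0$.

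We claim that
\begin{equation}\label{inrange}
a\one-Dg\in\range E\qquad\text{for all }a\in\R,\ g\in\R^{m+1}\text{ with }g_0=0\text{ and }\textstyle\sum_jg_j=0 .
\end{equation}
Take $\HH=\R$, $F(x)=\mu(x-a)$ and $B_j\equiv g_j$. The solution is $a$. Let $\bz$ be a fixed point, let $y_j$ be the arguments at $\bz$, and let $\bar x=J_{\tau F}(y_0)$. Modify the instance either by adding $x\mapsto L_j(x-y_j)$ to one $B_j$, or by adding $x\mapsto x-\bar x$ to $F$. The new instance lies in $\PP$, and all evaluations at $\bz$ return the same values as before. So $\bz$ is still a fixed point with estimate $a$, and $a$ must solve the new instance. This forces $y_j=a$ for $j\ge1$ and $\bar x=a$. Then $F(\bar x)=0$, so $y_0=a$ and the resolvent evaluation has $g_0=0$. This proves \eqref{inrange}.

Consider a directed path $j_1\to\dots\to j_q$ that contains $p'\ge1$ forward evaluations. The pairs $(a,g)$ in \eqref{inrange} with $g$ supported on the path form a space of dimension $p'$. Suppose that $a\one=Dg$ for such a pair. Row $j_1$ gives $a=0$. Rows $j_2,\dots,j_q$ then give $g_{j_1}=\dots=g_{j_{q-1}}=0$ one after another, and $g_{j_q}=0$ because the sum vanishes. So the map $(a,g)\mapsto a\one-Dg$ is injective on this space, and $p'\le\operatorname{rank}E\le d$.

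Define the level of an evaluation as the largest number of forward evaluations on a path that ends there. Forward evaluations have levels in $\{1,\dots,d\}$. The level never decreases along an arc, and it strictly increases along an arc into a forward evaluation. Hence an iteration can be carried out level by level. The resolvent is placed right after the forward evaluations of its own level, or first if its level is $0$.

Finally, rotate the list of nonempty levels so that the resolvent comes last. This gives the ordered partition. In the first cycle, the stages that precede the start of the first iteration are filled with arbitrary points.
\end{proof}

The next proof uses a chain instance and the resisting oracle of Nemirovski and Yudin \cite{NY}; see also \cite{WS,PR}. What is specific here is the choice of the chain, which makes the bound meet Theorem \ref{upper} exactly.

\begin{theorem}\label{lower}
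Let a deterministic algorithm on $\HH=\ell^2$ follow an ordered partition with loads $\lambda$. Then there is an instance in $\PP$, with affine operators and $x^*\ne0$, such that for every $k\ge1$ each estimate $\hat x$ submitted in the $k$th cycle satisfies
\[
\|\hat x-x^*\|\ge\rho(\lambda)^k\|x^*\| .
\]
\end{theorem}
\begin{proof}
We use $\rho,\omega,t_i,\bar t_i,s_i$ from Section 2. Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$ and $V_q=\spn\{e_1,\dots,e_q\}$, with $V_0=\{0\}$. For $y\in\ell^2$, let $y[q]$ be its projection onto $\spn\{e_{q+1},\dots,e_{q+p}\}$. Define
\[
a=\sum_{k\ge0}\rho^k\sum_{h=1}^p\sqrt{\omega_h}\,e_{kp+h},\qquad
b_i=\frac1{s_i}\sum_{k\ge0}\rho^k\Big(\sum_{h\le i}\sqrt{\omega_h}\,e_{kp+h}+\rho^2\sum_{h>i}\sqrt{\omega_h}\,e_{kp+h}\Big).
\]

\emph{Step 1: the cocoercive operators.} By \eqref{omega} and \eqref{sbeta}, for $k\ge0$,
\begin{align*}
\|a[kp+i-1]\|^2&=\rho^{2k}\Big(\sum_{h\ge i}\omega_h+\rho^2\sum_{h<i}\omega_h\Big)=\rho^{2k+1}\bar t_i,\\
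\|b_i[kp+i]\|^2&=\frac{\rho^{2k}}{s_i^2}\Big(\rho^4\sum_{h>i}\omega_h+\rho^2\sum_{h\le i}\omega_h\Big)=\frac{\rho^{2k+3}t_i}{s_i^2}=\rho^{2k+1}\bar t_i .
\end{align*}
For fixed $i$, each of these two families of vectors is orthogonal. Hence
\[
R_iy=\sum_{k\ge0}\frac{\langle y,a[kp+i-1]\rangle}{\rho^{2k+1}\bar t_i}\,b_i[kp+i]
\]
defines a linear map of norm at most one. It maps $V_{kp+i-1}$ into $V_{kp+i}$, and $b_i-R_ia\in V_i$. For $j\in I_i$ put
\[
\tilde B_j(y)=\frac{L_j}2\big(y-b_i-R_i(y-a)\big).
\]
By Fact \ref{fact}(i), $\tilde B_j$ is $\frac1{L_j}$-cocoercive. Moreover,
\begin{equation}\label{chain}
\tilde B_j(a)=\frac{L_j}2(a-b_i),\qquad\tilde B_j(V_{kp+i-1})\subseteq V_{kp+i}\quad(k\ge0).
\end{equation}

\emph{Step 2: the strongly monotone operator.} Let $f=\frac12\sum_i\lambda_i(b_i-a)-\mu a$. We have $\|a[kp]\|^2=\rho^{2k}$ and $\langle a[kp],b_i\rangle=\rho^{2k+1}t_i/s_i=\rho^{2k}\sqrt{t_i\bar t_i}$. Therefore
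\[
\langle a[kp],f[kp]\rangle=\tfrac12\rho^{2k}\big(\Phi_\lambda(\rho)-\bar L-2\mu\big)=0 .
\]
Define
\[
Wy=\sum_{k\ge0}\rho^{-2k}\big(\langle y,a[kp]\rangle f[kp]-\langle y,f[kp]\rangle a[kp]\big).
\]
This operator is block diagonal with identical skew-symmetric $p\times p$ blocks, and $Wa=f$. So $\tilde F=\mu\Id+W$ is bounded and $\mu$-strongly monotone, and all its resolvents leave each $V_{kp}$ invariant. By \eqref{chain}, $\tilde F(a)+\sum_j\tilde B_j(a)=0$.

\emph{Step 3: hiding the coordinates.} For a linear isometry $U:\ell^2\to\ell^2$, let $B_j=U\tilde B_jU^*$ and $F=\mu\Id+UWU^*$. This is an instance in $\PP$ with solution $x^*=Ua$, and
\[
J_{\tau F}(y)=UJ_{\tau\tilde F}(U^*y)+\frac{y-UU^*y}{1+\tau\mu}.
\]
We choose $U$ while the algorithm runs. Number all stages consecutively, so that stage $i$ of cycle $k+1$ has number $q=kp+i$. Once the points of stage $q$ have been submitted, choose $Ue_q$ as a unit vector orthogonal to $Ue_1,\dots,Ue_{q-1}$ and to the finitely many points and estimates submitted so far.

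Every point $y$ of stage $q$ then satisfies $U^*y\in V_{q-1}$. By \eqref{chain}, the answers of this stage depend only on $Ue_1,\dots,Ue_q$. Likewise, $U^*$ maps the resolvent argument and the estimates of cycle $k$ into $V_{kp}$, and the resolvent answer depends only on $Ue_1,\dots,Ue_{kp}$. So every answer can be given when it is requested, and all answers agree with the final $U$. For an estimate $\hat x$ of cycle $k$,
\[
\|\hat x-x^*\|\ge\|U^*\hat x-a\|\ge\dist(a,V_{kp})=\rho^k\|a\|=\rho^k\|x^*\| .\qedhere
\]
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{main}
For every $d\ge1$, the smallest worst-case rate on $\PP$ of a stationary frugal method with lifting at most $d$ is $\rho_d$. It is attained by Algorithm \ref{algopt} with a minimizing partition in Definition \ref{defrho}.
\end{theorem}
\begin{proof}
By Theorem \ref{upper}, Algorithm \ref{algopt} with such a partition satisfies Definition \ref{deffrugal}, with the first component as its estimate, and has rate at most $\rho_d$. Conversely, start any method with lifting at most $d$ from $\bz^0=0$. By Lemma \ref{stages}, it follows a partition with $\rho(\lambda)\ge\rho_d$, and $\hat x(\bz^k)$ is available after $k+2$ cycles. Theorem \ref{lower} gives an instance with $\|\hat x(\bz^k)-x^*\|\ge\rho_d^{k+2}\|x^*\|>0$ for all $k$.
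\end{proof}

\begin{rem}
The hard instance is not a minimization problem, and this cannot be avoided. If the $B_j$ are gradients and $F$ is a subdifferential, the accelerated proximal gradient method reaches the order $1+\sqrt{\bar L/\mu}$ with two stored vectors.
\end{rem}

\subsection{Methods with deviations}

A rule for the deviations may store any number of vectors and may be nonlinear, like the neural network used in \cite{Fu}. Definition \ref{deffrugal} therefore does not cover it. However, the deviations are fixed before the iteration begins, so they create no new stages.

\begin{theorem}\label{black}
Let Assumption \ref{asm} hold and let $\HH=\ell^2$. Fix $i_0\in\{1,\dots,n\}$, the point $\bz^0$ and the parameters $\gamma_k$. In Algorithm \ref{algdev}, let $\bu^{k+1}$ and $\bv^{k+1}$ be given by any deterministic function of the vectors computed in iterations $0,\dots,k$, whether or not \eqref{safe} holds. Then there is an instance in $\PP$ with $x^*\ne0$ such that, for $F_{i_0}=F$ and $F_i=0$ $(i\ne i_0)$,
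\[
\|x_i^k-x^*\|\ge\rho_{n-1}^{k+2}\|x^*\|\qquad\text{for all }k\ge0\text{ and }i=1,\dots,n .
\]
\end{theorem}
\begin{proof}
By Assumption \ref{asm}(b), the arguments of all $B_j$ with $j\in I_i$ are known once $x_1^k,\dots,x_i^k$ are known, and their values are not used before row $i+1$. So the method follows the partition $(I_{i_0},\dots,I_{n-1},I_1,\dots,I_{i_0-1})$, with the empty sets deleted. Iteration $k$ is completed within $k+2$ cycles. Apply Theorem \ref{lower}.
\end{proof}

The remaining two theorems use the computation behind \cite[Lemma 3.2]{Fu}, with no term discarded. Let $x^*$ solve \eqref{prob}, let $\bx^*=(x^*,\dots,x^*)$, and choose $\mathbf f^*\in\mathbf F(\bx^*)$ with $\sum_if_i^*+\sum_jB_j(x^*)=0$. The components of $K\bx^*+\mathbf f^*+C\mathbf B(Q\bx^*)$ sum to zero. This vector therefore equals $M\bz^*$ for a unique $\bz^*$, which is a fixed point of the iteration without deviations.

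Put $\tilde\bz^k=\bz^k-\bz^*$, $\tilde\bx^k=\bx^k-\bx^*$, $\mathbf b^k=\mathbf B(Q\bx^k+\bu^k)-\mathbf B(Q\bx^*)$ and $l_{-1}=0$. Then
\begin{equation}\label{rows}
M(\tilde\bz^k+\bv^k)=K\tilde\bx^k+\mathbf f^k+C\mathbf b^k\qquad\text{for some }\mathbf f^k\in\mathbf F(\bx^k)-\mathbf f^* .
\end{equation}

\begin{lem}\label{energy}
Let Assumption \ref{asm} hold and $\gamma_k\in(0,1)$. Then
\[
\|\tilde\bz^{k+1}\|^2+l_k^2+\gamma_k\Delta_k=\|\tilde\bz^k\|^2+\frac{\gamma_k}{1-\gamma_k}\|\bv^k\|^2,
\]
where $\Delta_k=\langle\tilde\bx^k,(S-MM^\top)\tilde\bx^k\rangle+2\langle\tilde\bx^k,\mathbf f^k+C\mathbf b^k\rangle$.
\end{lem}
\begin{proof}
We have $M^\top\bx^k=M^\top\tilde\bx^k$. Expanding $\|\tilde\bz^{k+1}\|^2$ and $l_k^2$ gives the identity with $2\langle M^\top\tilde\bx^k,\tilde\bz^k+\bv^k\rangle-\|M^\top\tilde\bx^k\|^2$ in place of $\Delta_k$. The two expressions agree by \eqref{rows} and $K+K^\top=S$.
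\end{proof}

A learned rule may carry prior knowledge of the instance, which Theorem \ref{black} does not cover. Under the safeguard, the makespan limits such rules too, already for a convex problem on the line.

\begin{theorem}\label{clair}
Let Assumption \ref{asm} hold, $\gamma_k\in(0,1)$ and $\xi_k\in[0,1]$. Take $\HH=\R$, $F_{i_0}=\mu\Id$ for one index $i_0$, and all other operators zero. There is a starting point $\bz^0\ne\bz^*$ such that all deviations satisfying \eqref{safe} give
\[
\|\bz^k-\bz^*\|\ge\frac{A-k}{A+k}\|\bz^0-\bz^*\|\quad(k\ge0),\qquad\text{where }A=\Big(1+\frac1\theta\Big)\frac{\Lambda_{n-1}}\mu .
\]
In particular, halving the distance to $\bz^*$ takes at least $A/3$ iterations.
\end{theorem}
\begin{proof}
Here $x^*=0$ and $\bz^*=0$. Assumption \ref{asm}(c) gives $S\one=0$ and $\one^\top K\one=0$. Hence $K\one=-K^\top\one=M\zeta$ for some $\zeta\in\R^{n-1}$.

Let $h_i=e_1+\dots+e_i$, and let $\lambda_i$ be the load of $I_i$. Since $K$ is lower triangular,
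\[
2\langle M^\top h_i,\zeta\rangle=2h_i^\top K\one=2h_i^\top Kh_i=h_i^\top Sh_i .
\]
For $j\in I_i$, the $j$th entry of $(C^\top-Q)h_i$ is $-1$. So Assumption \ref{asm}(c) yields
\begin{equation}\label{zeta}
\|\zeta\|^2\ge2\langle M^\top h_i,\zeta\rangle-\|M^\top h_i\|^2\ge\tfrac12\big(1+\tfrac1\theta\big)\lambda_i .
\end{equation}
Some load is at least $\Lambda_{n-1}$, so $\|\zeta\|^2\ge\mu A/2$.

Take $\bz^0=\zeta/\|\zeta\|$ and put $\psi_k=\langle\bz^0,\bz^k\rangle$. Summing the rows of \eqref{rows} gives $\langle\zeta,M^\top\bx^k\rangle=\mu x_{i_0}^k$. Hence $\psi_k-\psi_{k+1}=\gamma_k\mu x_{i_0}^k/\|\zeta\|$, and
\[
A(\psi_k-\psi_{k+1})^2\le2\gamma_k\mu(x_{i_0}^k)^2\le\gamma_k\Delta_k .
\]
By Lemma \ref{energy} and \eqref{safe},
\[
\|\bz^{k+1}\|^2+l_k^2+A(\psi_k-\psi_{k+1})^2\le\|\bz^k\|^2+l_{k-1}^2 .
\]
Summation and the Cauchy--Schwarz inequality give $\|\bz^k\|^2+A(1-\psi_k)^2/k\le1$ for $k\ge1$. Thus $q=\|\bz^k\|$ satisfies $\psi_k\le q\le1$ and $A(1-q)^2\le k(1-q^2)$. It follows that $q\ge(A-k)/(A+k)$.
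\end{proof}

The last theorem shows that the order of these lower bounds is attained inside the framework.

\begin{theorem}\label{design}
Let $n\ge2$ and $\theta>0$, and let $L_1',\dots,L_{n-1}'>0$ have sum at most $\bar L$. There are matrices satisfying Assumption \ref{asm} with the following property. Suppose that $F_n$ is $\mu$-strongly monotone, that $F_i$ is $\frac1{L_i'}$-cocoercive for $i<n$, and that \eqref{safe} and \eqref{par} hold. Then Algorithm \ref{algdev} satisfies
\[
\max\big\{\|\bz^k-\bz^*\|^2,\ 2\epsilon\mu\|x_n^k-x^*\|^2\big\}\le\Big(1-\frac{c_0}\Theta\Big)^k\|\bz^0-\bz^*\|^2\qquad(k\ge0),
\]
where $\Theta=1+\Lambda_{n-1}/\mu+\sqrt{\bar L/\mu}$ and $c_0\in(0,1)$ depends only on $\epsilon$ and $\theta$.
\end{theorem}
\begin{proof}
\emph{The matrices.} Choose a partition into possibly empty sets $I_1,\dots,I_{n-1}$ with loads $\Lambda_{n-1}=\lambda_1\ge\dots\ge\lambda_{n-1}\ge0$. Put $I_0=\varnothing$, $\lambda_0=0$, $\eta_i=(1+\frac1\theta)\lambda_i$ and
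\[
c_i=|\eta_i-\eta_{i-1}|+\sqrt{\mu/\bar L}\,(\lambda_{i-1}+L_i')>0\qquad(1\le i<n).
\]
For $j\in I_i$, let row $j$ of $Q$ be $e_i^\top$ and let column $j$ of $C$ be $e_{i+1}$. Let column $i$ of $M$ be $\sqrt{c_i}(e_i-e_n)$, and set
\[
S=MM^\top+\sum_{i=1}^{n-1}\eta_i(e_i-e_{i+1})(e_i-e_{i+1})^\top .
\]
Assumption \ref{asm} holds, because the last sum is twice the term required in (c).

\emph{Descent.} We drop the index $k$ from the vectors and write
\[
X=\sum_{i<n}\eta_i\|\tilde x_i-\tilde x_{i+1}\|^2,\qquad Y=\sum_{i<n}\frac{\|f_i\|^2}{L_i'},\qquad Z=\sum_j\frac{\|b_j\|^2}{L_j}.
\]
Then $X=\langle\tilde\bx,(S-MM^\top)\tilde\bx\rangle=(1+\frac1\theta)\|(C^\top-Q)\tilde\bx\|_L^2$. The assumptions on the operators give $\langle\tilde\bx,\mathbf f\rangle\ge Y+\mu\|\tilde x_n\|^2$ and $\langle Q\tilde\bx+\bu,\mathbf b\rangle\ge Z$. By Young's inequality, applied twice,
\[
2\langle\tilde\bx,C\mathbf b\rangle\ge\epsilon Z-\frac{\|(C^\top-Q)\tilde\bx-\bu\|_L^2}{2-\epsilon}\ge\epsilon Z-\frac{X+(1+\theta)\|\bu\|_L^2}{2-\epsilon}.
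\]
Since $\epsilon\le\frac12$, it follows that
\[
\Delta_k\ge\tfrac13X+2Y+\epsilon Z+2\mu\|\tilde x_n\|^2-\frac{1+\theta}{2-\epsilon}\|\bu\|_L^2 .
\]
By \eqref{safe} and \eqref{par},
\[
\frac{\gamma_k}{1-\gamma_k}\|\bv\|^2+\gamma_k\frac{1+\theta}{2-\epsilon}\|\bu\|_L^2\le\frac{2(1-\epsilon)}{2-\epsilon}l_{k-1}^2\le\Big(1-\frac\epsilon2\Big)l_{k-1}^2 .
\]
Let $E_k=\|\tilde\bz^k\|^2+(1-\frac\epsilon4)l_{k-1}^2$ and $G_k=l_{k-1}^2+l_k^2+X+Y+Z+\mu\|\tilde x_n\|^2$. Lemma \ref{energy} now gives
\begin{equation}\label{descent}
E_k-E_{k+1}\ge\frac\epsilon4(l_{k-1}^2+l_k^2)+\epsilon\Big(\frac X3+2Y+\epsilon Z+2\mu\|\tilde x_n\|^2\Big)\ge\frac{\epsilon^2}2G_k .
\end{equation}

\emph{Error bound.} For $i<n$, row $i$ of \eqref{rows} reads
\[
\sqrt{c_i}(\tilde z_i+v_i)=\frac{c_i+\eta_i-\eta_{i-1}}2\tilde x_i+\eta_{i-1}(\tilde x_i-\tilde x_{i-1})+f_i+\sum_{j\in I_{i-1}}b_j ,
\]
where the second and fourth terms are absent for $i=1$. The coefficient of the first term lies in $[0,c_i]$. We take squared norms, divide by $c_i$ and sum over $i$. Using $c_i\ge\sqrt{\mu/\bar L}(\lambda_{i-1}+L_i')$ and $\|\sum_{j\in I_{i-1}}b_j\|^2\le\lambda_{i-1}\sum_{j\in I_{i-1}}\|b_j\|^2/L_j$, we get
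\[
\|\tilde\bz+\bv\|^2\le4\sum_{i<n}c_i\|\tilde x_i\|^2+4\sqrt{\bar L/\mu}\,\Big(\big(1+\tfrac1\theta\big)X+Y+Z\Big).
\]
Because the loads are sorted, $\sum_ic_i\le2\eta_1+2\sqrt{\mu\bar L}$. Also $\|M^\top\bx\|^2=\sum_ic_i\|\tilde x_i-\tilde x_n\|^2$. Hence
\[
\sum_{i<n}c_i\|\tilde x_i\|^2\le2\|M^\top\bx\|^2+4\big(1+\tfrac1\theta\big)\Theta\,\mu\|\tilde x_n\|^2 .
\]
Finally, \eqref{safe}, \eqref{par} and the definition of $l_k$ give $\|\bv\|^2\le l_{k-1}^2/\epsilon$ and $\|M^\top\bx\|^2\le4(l_k^2+l_{k-1}^2)/\epsilon$. These estimates show that $E_k\le c'\Theta G_k$, with $c'\ge1$ depending only on $\epsilon$ and $\theta$.

By \eqref{descent}, $E_{k+1}\le(1-c_0/\Theta)E_k$ with $c_0=\epsilon^2/(2c')$. The claim follows, since $E_0=\|\tilde\bz^0\|^2$ and both $\|\tilde\bz^k\|^2$ and $2\epsilon\mu\|\tilde x_n^k\|^2$ are at most $E_k$.
\end{proof}

\begin{rem}
\begin{itemize}
\item[(1)] By \eqref{order}, $\Theta\le5/(1-\rho_{n-1})$. Theorem \ref{design} applies in particular to $\theta=1$, $\gamma_k=\frac12$ and zero deviations. So on $\PP$, the rules of Theorem \ref{black} can improve the worst-case value of $1-\text{rate}$ by at most an absolute factor over well-chosen matrices without deviations.
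\item[(2)] The matrices matter much more. Suppose that column $i$ of $M$ is a multiple of $e_i-e_{i+1}$, as in the ring method of \cite{ring} and the sequential method of \cite{BCLN}. Then $M^\top h_i$ is a multiple of $e_i$, and \eqref{zeta} holds with $\zeta_i^2$ in place of $\|\zeta\|^2$. Summing over $i$ shows that Theorem \ref{clair} then holds with $\bar L$ in place of $\Lambda_{n-1}$.
\end{itemize}
\end{rem}

\section{Explicit rates}

Greedy list scheduling \cite{Graham} gives $\max\{\bar L/d,\max_jL_j\}\le\Lambda_d\le\bar L/d+\max_jL_j$, so a partition that attains the order in \eqref{order} is easy to find. When the loads can be divided freely, the optimal rate itself has a closed form.

\begin{theorem}\label{closed}
Let $c=1+2\mu/\bar L$, and let $\varphi\in(0,\frac\pi{d+2})$ be the unique solution of $\sin\varphi=\sqrt{1-c^{-2}}\cos\frac{d\varphi}2$. Put $a_i=\cos((i-\frac d2)\varphi)$. Then
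\[
\rho_d\ge\hat\rho_d:=c\,\frac{\cos\frac{(d+2)\varphi}2}{\cos\frac{d\varphi}2}.
\]
Equality holds if some ordered partition into $d$ sets has loads $\lambda_i$ proportional to $a_{i-1}a_i$. Moreover, $\rho_d\to\hat\rho_d$ as $\max_jL_j\to0$ with $d$, $\mu$ and $\bar L$ fixed.
\end{theorem}
\begin{proof}
The ratio $\sin\varphi/\cos\frac{d\varphi}2$ increases from $0$ to $1$ on $[0,\frac\pi{d+2}]$. So $\varphi$ is well defined, and $a_i>0$ for $-1\le i\le d+1$. For $0\le i\le d$, let
\[
t_i=c\,\frac{a_{i-1}}{a_i}=c\Big(\cos\varphi+\sin\varphi\,\tan\big((i-\tfrac d2)\varphi\big)\Big).
\]
This sequence is positive and increasing. It satisfies $t_0=\hat\rho_d$, $t_0+t_d=2c\cos\varphi$ and $t_0t_d=c^2(1-\sin^2\varphi/\cos^2\frac{d\varphi}2)=1$. So it is feasible in \eqref{Phi} for $\rho=\hat\rho_d$ and $p=d$. The identity $a_i+a_{i-2}=2a_{i-1}\cos\varphi$ gives $\bar t_i=ca_i/a_{i-1}$, and hence $t_i\bar t_i=c^2$.

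For a partition into $p\le d$ sets, use the feasible point $(t_0,\dots,t_{p-1},t_d)$. Every square root in \eqref{Phi} is then at least $c$. Thus $\Phi_\lambda(\hat\rho_d)\ge c\bar L=\bar L+2\mu$, and $\rho(\lambda)\ge\hat\rho_d$.

Now let $p=d$ and let $\lambda_i$ be proportional to $a_{i-1}a_i$. The objective in \eqref{Phi} is concave. At our point, its derivative in $t_i$, for $0<i<d$, is $\frac c2(\lambda_i/t_i-\lambda_{i+1}/\bar t_{i+1})=0$. So the point is a maximizer, and $\rho(\lambda)=\hat\rho_d$.

As $\max_jL_j\to0$, groups of consecutive indices approximate these loads. The last claim follows because $\Phi_\lambda(\rho)$ is jointly continuous and strictly decreasing in $\rho$, so that $\rho(\lambda)$ is continuous.
\end{proof}

The first two values are $\hat\rho_1=1/c$ and $\hat\rho_2=1/\sqrt{2c^2-1}$. Since $\hat\rho_d+\hat\rho_d^{-1}=2c\cos\varphi$, we also have
\[
\lim_{d\to\infty}\hat\rho_d=\frac{\sqrt{1+\bar L/\mu}-1}{\sqrt{1+\bar L/\mu}+1}.
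\]
This is the optimal rate for strongly convex quadratic minimization with condition number $1+\bar L/\mu$ \cite{NY}. For many small cocoercive operators, the lifting therefore interpolates between the forward-backward rate and the fully accelerated rate, although the operators need not be gradients. Table \ref{tab} evaluates the formula in one case.

\begin{table}[htbp]
\centering
\caption{Rounded values of $1/(1-\hat\rho_d)$ for $\bar L/\mu=10^4$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
Lifting $d$&$1$&$2$&$10$&$100$&$\infty$\\
\midrule
$1/(1-\hat\rho_d)$&$5001$&$2501$&$504$&$75$&$50.5$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
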